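# Greedy Equilibria With and Without Look-Ahead: Provably Convergent Algorithms for Any Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an algorithm that reaches a look-ahead equilibrium without looking ahead. In the local min-max equilibrium of Keswani, Mangoubi, Sachdeva and Vishnoi, a greedy opponent can cancel the gain from almost every proposed update. Their algorithm simulates the opponent and rolls back updates that fail. We show that such an equilibrium can be reached in every $n$-player game with bounded losses, with no simulation or rollback: each player updates at a rate exponential in her current loss. We also determine what look-ahead is worth. The query complexity of an $\varepsilon$-equilibrium is $(n/\varepsilon)^{\Theta(1/\varepsilon)}$ without it and $(n/\varepsilon)^{\Theta(\min\{n,1/\varepsilon\})}$ with it. Look-ahead therefore gives an exponential speedup for two players, and at most a polynomial one for $1/\varepsilon$ players or more.

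## 1 Introduction

We consider games in which each of $n$ players controls a block of parameters and minimizes her own nonconvex loss. A GAN is the case of two players with opposite losses. When players take turns improving their own losses, play can cycle forever.

For two-player zero-sum games, Keswani et al. (2020) remove cycling by letting the min-player look ahead. She samples an update, simulates the max-player's greedy reply, and restores both players' parameters if her loss has not dropped. After polynomially many steps, few of her updates still lower the resulting *simulated loss*.

This requires the ability to run an opponent and then rewind her, and it requires one player to lead. We ask whether the equilibrium needs either. *Can it be reached by players who never take a move back, and how does the value of rewinding depend on the number of players?*

**Our contributions.** We extend the simulated loss to $n$ players with unrelated losses, and prove the following.

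1. An uncoupled dynamics with no look-ahead finds an equilibrium from any starting point (Theorem 2.3). It needs only bounded losses. Its query count is independent of the dimension and polynomial in $n$ at fixed accuracy.
2. Nested look-ahead is faster when there are few players. For all $n$ and small $\varepsilon$, the better of these two algorithms is optimal up to a constant factor in the exponent (Corollary 2.5). The lower bound holds for smooth losses, and a version holds for finite games with uniform proposals (Theorem 2.4).
3. The original two-player equilibrium of Keswani et al. can also be reached without look-ahead, but this takes $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ queries (Theorem 2.6).

**Related work**

*Greedy adversaries.* Mangoubi & Vishnoi (2021) introduced greedy paths and a second-order equilibrium. Keswani et al. (2022) give a dimension-independent first-order guarantee for arbitrary proposal distributions. Fiez et al. (2021) optimize against a smooth algorithmic adversary. All of these treat two players with opposite losses, and all simulate the opponent.

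*Nonconvex games.* First-order Nash points require exponentially many queries even for min-max problems on a product of cubes (Bernasconi et al., 2026). Hazan et al. (2017) and Cai et al. (2024) give tractable notions for many players. Their guarantees concern a window of past play or a distribution over points, whereas ours concerns a single point.

*Deterrence.* In finite games, our equilibrium is an approximate form of the *sequential stability* of Fraser & Hipel (1984). The concept and its existence theory for finite games belong to that literature. We know of no earlier query bounds or uncoupled dynamics for it.

*Loss-dependent learning.* Learning faster when losing is the principle of Bowling & Veloso (2002). Marden et al. (2014) use transition probabilities exponential in the payoff to select welfare-maximizing states asymptotically. Our rule has a similar form, with a different target and a finite-time guarantee. Our lower bounds borrow a device from local search (Aldous, 1983): points outside a hidden structure lead back to its start.

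## 2 Theoretical Results

A point is $z=(z_1,\dots,z_n)$, where $n\ge2$ and each $z_i$ ranges over $\mathbb R^d$ or a finite set. Player $i$ has a loss $f_i(z)\in[0,1]$. She also has a *proposal distribution* $\mathcal D^i_z$ on points that agree with $z$ outside coordinate $i$, such as the law of a stochastic gradient step. We assume that all events below are measurable.

A *query* either draws one proposal or evaluates one loss exactly, together with any derivatives it has. Throughout, $0<\varepsilon,\omega\le1/2$.

---

**Algorithm 1** Play with loss-dependent clocks

**input:** a point $z$ and error parameters $\varepsilon,\omega$

1. Set $\beta\leftarrow\frac1\varepsilon\ln\frac{20n}{\omega}$ and $T\leftarrow\lceil ne^\beta\rceil$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
2. Repeat for $\tau$ rounds:
   - Pick a player $i$ uniformly. She *wakes* with probability $e^{-\beta(1-f_i(z))}$.
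   - If she wakes, draw $z'\sim\mathcal D^i_z$, and set $z\leftarrow z'$ if $f_i(z')<f_i(z)$.
3. Return $z$.

---

**Intuition for the algorithm.** Suppose a player makes a gain that the others cannot take away. She then sleeps much longer than she had to wait for that gain. So only a small fraction of time can be spent at points where such gains are easy to find.

### 2.1 Convergence guarantees

**Definition 2.1.** *A* greedy move *of player $j$ changes only $z_j$. It is either*

- *a jump to a point in the support of $\mathcal D^j_z$ with smaller $f_j$, or*
- *a continuous, piecewise differentiable path of $\ell_\infty$-speed at most 1 along which $\frac{\mathrm d}{\mathrm dt}f_j<-\varepsilon$.*

*The* simulated loss *$\mathcal L_i(z)$ is the supremum of $f_i$ over points reachable from $z$ by zero or more greedy moves of players other than $i$.*

**Definition 2.2.** *A proposal $z'$ of player $i$ at $z$ is* safe *if $\mathcal L_i(z')<f_i(z)-\varepsilon$. Let $s_i(z)$ be the probability that $z'\sim\mathcal D^i_z$ is safe. The point $z$ is an* $(\varepsilon,\omega)$-greedy equilibrium *if $s_i(z)<\omega$ for every $i$.*

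Take $z=(x,y)$, $f_1=f$ and $f_2=1-f$, and give player 2 no jumps. Then $\mathcal L_1$ is the simulated loss $\mathcal L_\varepsilon$ of Keswani et al. (2020). Their *$\varepsilon$-local min-max equilibrium* is exactly an $(\varepsilon,\varepsilon)$-greedy equilibrium with $\|\nabla_yf\|_1\le\varepsilon$. Definition 2.2 treats the players symmetrically and omits stationarity, which Theorem 2.6 restores.

To formalize the absence of look-ahead, call an algorithm *forward* if it keeps one current point, starting from a given point, and obeys these rules:

- It draws proposals only at the current point, and evaluates losses only there and at those proposals.
- It moves one player at a time, either to such a proposal if that lowers her loss, or along a path on which her loss has negative derivative.
- It outputs a point that it has visited.

Algorithm 1 is forward. A general algorithm may query and output any point. Algorithm 2, in Appendix A, is a general algorithm that nests the accept-reject loop of Keswani et al. $n$ times.

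**Theorem 2.3.** *From any starting point, each of the following returns an $(\varepsilon,\omega)$-greedy equilibrium with probability at least $9/10$:*

*(a) Algorithm 1, using at most $3\lceil n(20n/\omega)^{1/\varepsilon}\rceil$ queries;*

*(b) Algorithm 2, using at most $4(11\Lambda\ln\Lambda)^n$ queries, where $\Lambda=n/(\varepsilon\omega)$.*

**Theorem 2.4.** *Let $\varepsilon\le1/4$ and $k=\min\{n,\lceil1/\varepsilon\rceil-3\}$. Suppose a randomized algorithm makes at most $Q$ queries and finds an $(\varepsilon,\omega)$-greedy equilibrium with probability at least $1/2$ on every game in the stated class.*

*(a) For $d=1$ and $C^\infty$ losses with $O(n)$-Lipschitz gradients,*
$$Q\ge\frac12\Big(\frac{n}{8k\omega}\Big)^k-1.$$

*(b) For finite games with $m$ actions per player, uniform proposals and $\omega=1/m$,*
$$Q\ge\frac12\Big(\frac{\sqrt{m-1}}{2k}\Big)^k-1.$$

*(c) If the algorithm is forward, then already for $n=2$, $d=1$, $f_1+f_2=1$ and $C^\infty$ losses with $O(1)$-Lipschitz gradients,*
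$$Q\ge\tfrac12\lfloor1/\omega\rfloor^{\lceil1/(2\varepsilon)\rceil-1}.$$

For fixed $\varepsilon$ and $\omega$, Algorithm 1 uses $O(n^{1/\varepsilon+1})$ queries, while every algorithm needs $\Omega(n^{1/\varepsilon-3})$. For finite games with large $m\ge n^3$, the complexity is $m^{\Theta(\min\{n,1/\varepsilon\})}$. Setting $\omega=\varepsilon$, as in the original definition, gives our main conclusion.

**Corollary 2.5.** *For $\omega=\varepsilon\le1/64$ and every $n\ge2$, the query complexity of finding a greedy equilibrium is*
$$(n/\varepsilon)^{\Theta(\min\{n,\,1/\varepsilon\})}\ \text{ for general algorithms},\qquad (n/\varepsilon)^{\Theta(1/\varepsilon)}\ \text{ for forward algorithms}.$$

*Proof.* The upper bounds follow from Theorem 2.3. Put $N=\max\{n,1/\varepsilon\}$, so that $N\le n/\varepsilon\le N^2$. Since $n/(8k\varepsilon)\ge N/8\ge\sqrt N$, Theorem 2.4(a) gives the first lower bound. It also gives the second when $n\ge1/\varepsilon$. When $n<1/\varepsilon$, use Theorem 2.4(c) with $n-2$ dummy players. ∎

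**Theorem 2.6.** *Let $\varepsilon<1/16$. Let $f:\mathbb R^d\times\mathbb R^d\to[0,1]$ have $L$-Lipschitz gradient, and give the min-player any proposal distribution.*

*(a) With probability at least $9/10$, a forward algorithm finds an $\varepsilon^\star$-local min-max equilibrium for some $\varepsilon^\star\in[\varepsilon/2,\varepsilon]$, using $(1+Ld)(1/\varepsilon)^{O(1/\varepsilon)}$ queries.*

*(b) Every forward algorithm for this task needs at least $\frac12\lfloor1/\varepsilon\rfloor^{\lfloor1/(4\varepsilon)\rfloor}$ queries in the worst case, even for $d=1$ and $L=O(1)$.*

With look-ahead, polynomially many queries suffice (Keswani et al., 2022).

## 3 Key Ideas in the Proofs

**Step 1: Charging waiting time to sleeping time.** Weight each wake-up by the inverse of its probability. A player's total weight then has expectation $T$. After a safe move, her next wake-up is at least $e^{\beta\varepsilon}$ times heavier, whatever the others do. Safe moves therefore carry little of the weight. No potential function common to the players is needed.

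**Step 2: Nesting many tests with few loss values.** For the lower bound, players append letters to a word, and each prefix has a secret right continuation. A wrong letter is revealed only when all later letters are right. Testing one letter thus requires solving the whole problem after it.

The difficulty is that every non-solution must offer a safe move, although a player can make fewer than $1/\varepsilon$ safe moves in a row. We place the players on a ladder of $k+1$ ranks. Writing a letter moves a player up one rank, and a player whose wrong letter is revealed restarts from the bottom. This recycles the players indefinitely with only $k+3$ loss values.

## 4 Conclusion

Greedy equilibria can be reached in all bounded games without a leader and without look-ahead. Look-ahead affects only the cost, and its advantage becomes polynomial once there are about $1/\varepsilon$ players.

The equilibrium says that updates can be deterred. It does not say that losses are small. Our upper bounds assume exact loss values, and our lower bounds use proposals that make long jumps. We leave open whether short stochastic gradient proposals allow a $\mathrm{poly}(n,1/\varepsilon)$ algorithm.

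## A The Algorithm with Look-Ahead

---

**Algorithm 2** Nested look-ahead

Set $r\leftarrow\lceil6n\ln\Lambda/\omega\rceil$ and return $\mathrm{Solve}(n,z)$. Here $\mathrm{Solve}(0,z)=z$, and for $j\ge1$ the procedure $\mathrm{Solve}(j,z)$ is:

1. Set $z\leftarrow\mathrm{Solve}(j-1,z)$.
2. Repeat until $r$ consecutive proposals have been rejected:
   - Draw $z'\sim\mathcal D^j_z$. If $f_j(z')\ge f_j(z)$, reject it.
   - Otherwise set $\hat z\leftarrow\mathrm{Solve}(j-1,z')$. If $f_j(\hat z)<f_j(z)-\varepsilon$, accept and set $z\leftarrow\hat z$. If not, reject.
3. Return $z$.

---

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 2.3(a)

Each round uses at most three queries. For the analysis, run all $T$ rounds, and let $z^t$ be the point at the start of round $t\in\{0,\dots,T-1\}$.

Fix a player $i$. Given the past, she wakes in round $t$ with probability $1/W_t$, where
$$W_t=ne^{\beta(1-f_i(z^t))}.$$
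Let $I_t$ indicate that she wakes, and let $S_t$ indicate that she wakes and draws a safe proposal. Then
$$\mathbb E[I_tW_t]=1,\qquad \mathbb E[S_tW_t]=\mathbb E[s_i(z^t)].\tag{1}$$

Suppose $S_t=1$. Since $f_i\le\mathcal L_i$, the proposal lowers her loss and she takes it.

- If she next wakes in round $t'$, then $z^{t'}$ is reached from that proposal by greedy moves of other players. Hence $f_i(z^{t'})<f_i(z^t)-\varepsilon$, and $W_t\le e^{-\beta\varepsilon}W_{t'}$.
- If she never wakes again, safety still implies $f_i(z^t)>\varepsilon$, so $W_t\le e^{-\beta\varepsilon}ne^\beta$.

Distinct rounds $t$ have distinct successors $t'$, and the second case occurs at most once. Therefore
$$\sum_tS_tW_t\le e^{-\beta\varepsilon}\Big(\sum_tI_tW_t+ne^\beta\Big).$$
Take expectations, apply (1) and divide by $T\ge ne^\beta$:
$$\mathbb E[s_i(z^\tau)]\le2e^{-\beta\varepsilon}=\frac{\omega}{10n}.$$
Markov's inequality and a union bound over the players finish the proof. ∎

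**Remark B.1** (The deterring replies are actually played). Let $\tilde s_i(z)$ be the probability that $f_i$ stays below $f_i(z)-\varepsilon$ forever when we move to $z'\sim\mathcal D^i_z$ and then run the dynamics with $i$ asleep. The theorem also holds with $\tilde s_i\ge s_i$ in place of $s_i$.

To see this, let $S_t$ indicate that $i$ wakes and that her loss then stays below $f_i(z^t)-\varepsilon$ until she next wakes or the run ends. The real run and the run with $i$ asleep can be coupled to agree until then. So $\mathbb E[S_tW_t]\ge\mathbb E[\tilde s_i(z^t)]$, and the rest of the proof is unchanged.

### B.2 Proof of Theorem 2.3(b)

By induction, the output of $\mathrm{Solve}(j,z)$ is reachable from $z$ by greedy jumps of players $1,\dots,j$. Hence $f_j(\hat z)\le\mathcal L_j(z')$ in step 2, and every safe proposal is accepted.

Divide each call into stages that end with an acceptance or with $r$ rejections. A call has fewer than $1/\varepsilon$ acceptances, so it has at most $\lceil1/\varepsilon\rceil$ stages. Put $B=\lceil1/\varepsilon\rceil r+1$. Since $\Lambda\ge8$, we have $B\le11\Lambda\ln\Lambda\le\Lambda^3$.

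A call draws at most $B-1$ proposals and makes at most $B$ recursive calls. The whole run therefore draws fewer than $B^n$ proposals, at four queries each.

A stage of player $j$ that starts at a point with $s_j\ge\omega$ ends in $r$ rejections with conditional probability at most $e^{-\omega r}\le\Lambda^{-6n}$. The probability that this ever happens is at most $B^n\Lambda^{-6n}<1/10$. Every output of $\mathrm{Solve}(j,\cdot)$ is an output of some call to $\mathrm{Solve}(j-1,\cdot)$. So for each $j$, the final point has survived a stage of $r$ rejections, and it is an equilibrium unless that event occurred. ∎

### B.3 Proof of Theorem 2.6(a)

Run Algorithm 1 with only the min-player on a clock, replacing $(n,\varepsilon,\omega)$ by $(1,\varepsilon/2,\varepsilon/2)$. Thus $T=\lceil(40/\varepsilon)^{2/\varepsilon}\rceil$. Following Keswani et al., we use a slowly rising threshold $\theta_t=\frac\varepsilon2(1+t/T)$.

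Before each round $t$, including the round $\tau$ at which we stop, the max-player repeats
$$y\leftarrow y+\eta\,\mathrm{sign}(\nabla_yf),\qquad \eta=\frac{\varepsilon}{2TLd},$$
until $\|\nabla_yf\|_1\le\theta_t$. Along each step, traversed at unit $\ell_\infty$-speed, the derivative of $f$ exceeds $\theta_t-L\eta d=\theta_{t-1}\ge\varepsilon/4$. So there are at most $4/(\eta\varepsilon)$ steps per round, and $O((1+Ld)T^2/\varepsilon^2)$ queries in total.

Call a proposal $x'$ in round $t$ safe if $\mathcal L_{\theta_t}(x',y^t)<f(x^t,y^t)-\varepsilon/2$. All later steps of the max-player have rate greater than $\theta_t$, so the argument of B.1 applies. With probability at least $9/10$, a proposal at $(x^\tau,y^\tau)$ is safe with probability less than $\varepsilon/2$. Since $\|\nabla_yf(x^\tau,y^\tau)\|_1\le\theta_\tau$ and $\theta_\tau\in[\varepsilon/2,\varepsilon]$, this point is a $\theta_\tau$-local min-max equilibrium. ∎

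## C Proofs of the Lower Bounds

### C.1 Preliminaries

**Right and wrong letters.** Let $\Sigma$ be an alphabet of size $A$. For every finite word $v$, choose $\sigma(v)\in\Sigma$ independently and uniformly. Letter $j$ of a word $w$ is *right* if $w_j=\sigma(w_{<j})$, and *wrong* otherwise. Each hard game is built from $\sigma$, and we bound the success probability on average over $\sigma$.

Let $w^\star$ be the unique word of length $k$ whose letters are all right. A *probe* of $w\in\Sigma^k$ returns the position of its last wrong letter, or reports that there is none.

**Lemma C.1.** *An algorithm making $Q$ probes outputs $w^\star$ with probability at most $(Q+1)\big(\frac2{A+1}\big)^k$.*

*Proof.* Add one probe at the output. Answer each probe by testing whether $w_j=\sigma(w_{<j})$ for $j=k,k-1,\dots$, stopping at the first failure. Call a test *fresh* if it has not been made before and no test with the same prefix $w_{<j}$ has succeeded. Let $N_j$ count the fresh tests at position $j$, and let $M_j$ count those that succeed.

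Clearly $N_k\le Q+1$. For $j<k$, a test at position $j$ is made only after $\sigma(w_{\le j})$ has been found, and distinct fresh tests have distinct words $w_{\le j}$. Hence $N_j\le M_{j+1}$.

Give each prefix $v$ of length $j-1$ a potential. It is $1$ if a test at $v$ has succeeded, and otherwise $\ell/(A+1)$, where $\ell$ counts the fresh failures at $v$. In the second case, given all earlier outcomes, $\sigma(v)$ is uniform on the $A-\ell$ untested letters. A fresh test thus raises the potential in expectation by
$$\frac1{A-\ell}\Big(1-\frac{\ell}{A+1}\Big)+\frac{A-\ell-1}{A-\ell}\cdot\frac1{A+1}=\frac2{A+1}.$$
The total potential starts at $0$ and ends at least at $M_j$, so $\mathbb EM_j\le\frac2{A+1}\mathbb EN_j$. Chaining these inequalities gives $\mathbb EM_1\le(Q+1)(\frac2{A+1})^k$. Success implies $M_1\ge1$. ∎

**Encoding histories.** A *history* is a finite sequence of legal moves. Each smooth construction below has countably infinitely many histories. We identify them with $\mathbb Z$, with the empty history as $0$.

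For a history $h$, let $z(h)$ be the integer point whose $i$th coordinate is the longest prefix of $h$ ending in a move of player $i$, or $0$ if there is none. Its longest coordinate is $h$, so the encoding is injective. A move of player $i$ changes only coordinate $i$.

Write $\bar z$ for the integer point nearest to $z$. Fix smooth $1$-periodic functions $\phi,\psi:\mathbb R\to[0,1]$ such that:

- $\phi(0)=1$, and $\phi$ is positive exactly at distance less than $1/8$ from $\mathbb Z$;
- $\psi=1$ at distance at most $1/8$ from $\mathbb Z$, and $\psi=0$ at distance at least $1/4$.

### C.2 Proof of Theorem 2.4(a)

Let $g=\lfloor n/k\rfloor$, $R=\lfloor1/\omega\rfloor$ and $\Sigma=[g]\times[R]$. Then $A\ge n/(4k\omega)$ and $1/(k+2)>\varepsilon$. We use $gk$ players. The others have constant losses and affect nobody, so we ignore them.

**The ladder.** Each player has a rank in $\{0,\dots,k\}$. There is a word $w$ of length at most $k$, and each of its letters has an owner. Initially $w$ is empty, and each rank below $k$ holds $g$ players. There are two kinds of legal move.

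- *Promotion.* If $|w|<k$, then for any $(a,c)\in\Sigma$, the $a$th player of rank $k-|w|-1$, in order of index, may rise one rank and append $(a,c)$. She owns this letter.
- *Retirement.* If $|w|=k$, the owner of any letter $j$ may fall to rank $0$ and erase letters $j,\dots,k$.

Both moves preserve two invariants. The owner of letter $j$ has rank $k-j+1$. The ranks $0,\dots,k$ hold $(g,\dots,g,1)$ players, except that rank $k-|w|$ is one short. In particular, all the listed promotions exist, and each player has at most $R$ legal moves. Legality does not depend on $\sigma$.

If $|w|=k$ and $w\ne w^\star$, the owner of the last wrong letter is *exposed*. A player's *score* is $0$ if she is exposed, and her rank plus one otherwise.

**Proposition C.2.** *If $w\ne w^\star$, some player has a legal move that raises her score by one, after which no sequence of legal moves by the others changes her score.*

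*Proof.* If $|w|=k$, the exposed player retires. She then has rank $0$ and owns no letter, so her score stays $1$.

If $|w|<k$, take the promotion that appends $\sigma(w)$. While this letter is present, the letters before it are unchanged, so it remains right. Once it is erased, the promoted player owns no letter. So she is never exposed, and only her own moves change her rank. ∎

**The losses.** For an integer point $p$, let $u_i(p)$ be one plus the score of $i$ after $h$ if $p=z(h)$. If $p$ encodes no history, let $u_i(p)=\mathbf 1\{p_i=0\}$. With $\Psi(z)=\prod_j\psi(z_j)$, define
$$U_i(z)=\phi(z_i)\Big[(1-\Psi(z))\,\mathbf 1\{\bar z_i=0\}+\Psi(z)\,u_i(\bar z)\Big],\qquad f_i=1-\frac{U_i}{k+2}.$$
Each discontinuous factor is multiplied by a function that vanishes near its discontinuities. So $f_i$ is $C^\infty$, with values in $[0,1]$. Its second partial derivatives are $O(1)$, so its gradient is $O(n)$-Lipschitz.

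**The proposals.** Call $z$ *regular* if $\|z-z(h)\|_\infty<1/8$ for some $h$. At a regular point, player $i$ picks one of her legal moves uniformly and proposes to set $z_i$ to the extended history. If she has no legal move, she proposes to stay. At all other points she proposes $z_i=0$. These distributions do not depend on $\sigma$.

**Proposition C.3.** *Every $(\varepsilon,\omega)$-greedy equilibrium is regular and has word $w^\star$.*

*Proof.* Suppose $z$ is not regular. Either $\phi(z_i)=0$ for some $i$, or $\bar z$ encodes no history and so has a coordinate $\bar z_i\neq0$. In both cases $U_i(z)=0$. At every point with $z_i=0$ we have $U_i\ge1$. Since $1/(k+2)>\varepsilon$, it follows that $s_i(z)=1$.

Now suppose $z$ is regular, so that $U_j(z)=\phi(z_j)u_j(\bar z)>0$ for all $j$. A greedy path of player $j$ increases $U_j$. It therefore keeps $\phi(z_j)>0$, and preserves both regularity and $\bar z$. A greedy jump performs a legal move and also preserves regularity. So any sequence of greedy moves induces a sequence of legal moves, each made by a player who moved in the original sequence.

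If $w\ne w^\star$, let $i$ be the player from Proposition C.2. She proposes her move with probability at least $1/R\ge\omega$. After it, $\phi(z_i)=1$, so $U_i$ remains equal to $u_i(\bar z)+1\ge U_i(z)+1$ under all greedy moves of the others. The move is safe, and $s_i(z)\ge\omega$. ∎

All losses and their derivatives at $z$ are determined by at most one probe, at the word encoded by $\bar z$. By Proposition C.3 and Lemma C.1, success probability $1/2$ requires $Q+1\ge\frac12(A/2)^k$. This proves part (a). ∎

### C.3 Proof of Theorem 2.4(b)

With uniform proposals, every strict improvement is a greedy move. With $\omega=1/m$, an equilibrium admits no safe action at all. We use the ladder with $g=1$, replacing histories by short pointers. Let $R=\lfloor\sqrt{m-1}/k\rfloor$ and $\Sigma=[R]$. We may assume $R\ge1$, since otherwise the bound is trivial.

**The game.** Each of $k$ active players has one action of rank $0$. She also has an action $(q,c,\pi)$ for each rank $q\in[k]$, letter $c\in[R]$ and *pointer* $\pi\in[k]\times[R]$. This uses $1+k^2R^2\le m$ actions. A point is *valid* if:

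- only these actions are used, and the ranks are distinct;
- whenever ranks $q\ge1$ and $q+1$ are both occupied, the pointer at $q$ gives the name and letter of the player at $q+1$.

A valid point has exactly one vacant rank. Its word consists of the letters above the vacancy, read from the top. Define exposure and scores as before.

Fix a valid point $z^0$. Let $u_i$ be one plus the score at valid points, and $\mathbf 1\{z_i=z^0_i\}$ elsewhere. Set $f_i=1-u_i/(k+2)$.

Improvements never leave the valid set. Within it, a player who is not exposed can improve only by moving up into the vacancy. We show that a safe action exists at every point other than the valid points with word $w^\star$.

*Case 1: the point is invalid.* Some player has $z_i\ne z_i^0$, and moving to $z_i^0$ is safe.

*Case 2: the vacancy is at rank $0$.* The exposed player moves there. Her score is then $1$ at every valid point, so the move is safe.

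*Case 3: the vacancy is at rank $q\ge1$.* The player $i$ at rank $q-1$ fills it, with the right letter and a valid pointer. It suffices to show that improvements by the others never expose her.

While the vacancy stays below $q$, the letters above $q$ cannot change, because each is recorded in the pointer beneath it. So her letter stays right. The vacancy can pass above $q$ only when an exposed player above $q$ moves to rank $0$. We claim that it then stays above $q$ forever, so that nobody is exposed again.

Suppose the vacancy has just moved to a rank $p>q$, from rank $0$ or rank $p+1$. The pointer at $p-1$ still records the player who left $p$ and her letter. So the vacancy can be validly filled only by that player with the same letter, or by the player at $p-1$. The first option is not an improvement: that player has either moved up, or has just retired and would be exposed again. Hence the vacancy descends one rank at a time, and cannot reach $q$ unless $i$ moves. This proves the claim.

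Each query again costs at most one probe. Lemma C.1 and the bound $R+1>\sqrt{m-1}/k$ prove part (b). ∎

### C.4 Proofs of Theorems 2.4(c) and 2.6(b)

In both games, histories are words over $[R]$. We show that a visited point can be an equilibrium only after a streak of $K$ right letters, and then bound the probability of such a streak.

**The game for Theorem 2.4(c).** Let $R=\lfloor1/\omega\rfloor$ and $K=\lceil1/(2\varepsilon)\rceil-1$. Two players alternately append letters. At $z(h)$, the player who is next proposes a uniform letter. All other proposals are to stay. Play starts at the origin.

Among the letters written by the player who is next, let $\rho(h)$ be the length of the final run of right letters, capped at $K$. When $\bar z=z(h)$, that player's loss is
$$\frac12+\psi(z_1)\psi(z_2)\,\frac{K-\rho(h)}{2K},$$
and her opponent's loss is one minus this. Elsewhere both losses are $1/2$. The losses are constant near integer points, so no decreasing path starts at one. A forward algorithm therefore visits only points $z(h)$.

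Suppose $\rho(h)<K$ and the next player appends the right letter. Her loss becomes at most $1/2$. Her opponent can append only one letter, after which her loss is $\frac12+\frac{K-\rho(h)-1}{2K}$. As $\frac1{2K}>\varepsilon$, the proposal is safe. It has probability $1/R\ge\omega$, so $z(h)$ can be an equilibrium only if $\rho(h)=K$.

**The game for Theorem 2.6(b).** Let $R=\lfloor1/\varepsilon\rfloor$ and $K=\lfloor1/(4\varepsilon)\rfloor$. Now the min-player writes every letter, and $\rho(h)$ is the length of the final run of right letters in $h$, capped at $K$. Fix nondecreasing functions $G,H$ with Lipschitz derivatives such that:

- $0\le G\le\frac12$, and $G(\xi)=\frac12-\frac{\xi^2}8$ on $[-\frac54,0]$;
- $H(\xi)=0$ for $\xi\le-\frac34$, and $H(\xi)=1$ for $\xi\ge-\frac14$.

With $h=\bar x$ and $\xi=y-|h|$, where $|h|$ is the length of the word, set
$$f(x,y)=\psi(x)\big[G(\xi)+2\varepsilon(K-\rho(h))H(\xi)\big].$$
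This has values in $[0,1]$ and an $O(1)$-Lipschitz gradient. The min-player proposes a uniform one-letter extension of $h$ if $\xi\ge-\frac14$, and otherwise proposes to stay. Play starts at the origin.

A forward algorithm keeps $x$ an integer and $\xi\in[-\frac54,0]$. Every proposed extension has $\xi\le-1$, where $f$ is locally independent of $\sigma$.

Consider a visited point with $|\partial_yf|\le\varepsilon$. Since $\partial_yf\ge-\xi/4$, we have $\xi\ge-4\varepsilon>-\frac14$. Therefore
$$f(x,y)\ge\tfrac12-2\varepsilon^2+2\varepsilon(K-\rho(h)).$$
If $\rho(h)<K$, the right extension $x'$ satisfies
$$\sup_{y'}f(x',y')=\tfrac12+2\varepsilon(K-\rho(h)-1)<f(x,y)-\varepsilon.$$
It is proposed with probability $1/R\ge\varepsilon$. So for every $\varepsilon^\star\le\varepsilon$, a visited $\varepsilon^\star$-local min-max equilibrium has $\rho(h)=K$.

**Streaks are unlikely.** In both games the current word only grows, and each new letter costs at least one query. While the word is $h$, everything the algorithm has seen depends on $\sigma$ only through its values at proper prefixes of $h$. In the first game, this is because the losses at a proposal depend only on whether the *opponent's* letters are right.

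Thus, given the past and the correctness of all earlier letters, each new letter is right with probability $1/R$. A streak can end in at most $Q$ positions, so the algorithm reaches $\rho=K$ with probability at most $QR^{-K}$. Success probability $1/2$ requires $Q\ge R^K/2$, which proves both statements. ∎
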